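\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{A Last-Violation Proof of Runtime Assurance for\\
Cost-Aware Adaptive Conformal Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the runtime assurance of controllers that operate under unknown, time-varying dynamics. Wu, Pan, Ong and Xue showed that Cost-Aware Adaptive Conformal Inference, with risk budget $\alpha$ and severity weight $\beta$, keeps the long-run violation frequency at most $\alpha$ and the long-run average violation cost at most $\alpha/\beta$. Their proof confines the adaptive parameter to an interval and then shows that the average loss converges. We give a proof that needs neither step. A violation can occur only while the adaptive parameter is nonnegative, so it suffices to sum the update rule up to the last violation. The proof consists of two chains of inequalities and uses no lemma. It yields both guarantees with their $O(1/T)$ finite-time terms, and gives the cost bound in the optimal form $\alpha/(1+\beta)$. The same argument bounds the violation frequency when costs are unbounded, where both steps of the original proof can fail.
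\end{abstract}

\section{Introduction}
\label{sec:intro}

A controller that relies on a learned model in a changing environment will sometimes violate its constraints. Runtime assurance then asks that violations be both rare and mild. Adaptive Conformal Inference (ACI) \cite{gibbs} addresses the first requirement by making an uncertainty margin more cautious after each prediction failure. Wu, Pan, Ong and Xue \cite{wu} addressed both with Cost-Aware ACI, in which the correction grows with the cost of the violation. Their main result \cite[Theorems 1 and 2]{wu} is a dual guarantee for the long-run violation frequency $V$ and average cost $J$:
\begin{equation}
\label{eq:dual}
V\le\alpha, \qquad J\le\alpha/\beta\quad(\beta>0).
\end{equation}

Their proof has four stages. The adaptive parameter is bounded above and below by arguments by contradiction. The average loss is then shown to converge to $\alpha$. Finally, the frequency and the cost are each compared with this limit. Most of the work lies in the first stage, which has to follow the parameter through every step of the run.

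In this paper, we remove the first two stages and merge the last two. The inequality which shows that a violation is a prediction failure also shows that the parameter was nonnegative at that step. At the last violation, this sign condition already says that all earlier losses fit within the budget. After the last violation there is nothing left to count, so the later behavior of the parameter is irrelevant. Our contributions are as follows.

$\bullet$ \textbf{A Direct Proof:} We prove \eqref{eq:dual} and its finite-time version for the unchanged algorithm, under the assumptions of \cite{wu} and for every initialization (Theorem~\ref{thm:main}). The complete proof is Appendix~\ref{app:main}. It establishes no invariant and uses no other result.

$\bullet$ \textbf{Weaker Hypotheses:} The same proof needs only a one-sided bound on the prediction error. For the frequency it needs no bound on the costs, and its finite-time term does not depend on $\beta$ (Corollary~\ref{cor:weak}).

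$\bullet$ \textbf{Optimal Constants:} A scalar example shows that the long-run bounds $\alpha$ and $\alpha/(1+\beta)$ cannot be lowered (Section~\ref{sec:examples}).

\medskip
\textbf{Related Work:} The standard analysis of ACI is due to Gibbs and Cand\`es \cite{gibbs}: bound the iterates, then telescope the update. Feldman et al.\ \cite{feldman} extended it to general bounded losses, and observed that controlling a loss which dominates the miscoverage indicator also controls miscoverage. The analysis in \cite{wu} follows this pattern. So do recent analyses with delayed feedback \cite{elhalabi,wang}, the second of which bounds the iterates by examining their excursions past a threshold.

The shortest earlier arguments we know that can be adapted to \eqref{eq:dual} are those of Angelopoulos, Cand\`es and Tibshirani \cite[Proposition 2]{pid} and Lekeufack et al.\ \cite[Theorem 1]{cdt}. The first bounds the accumulated coverage error by an induction with two cases. The second shows that a one-sided risk bound needs only a lower bound on the iterates, which it proves by contradiction at the first crossing. Either route proves an invariant for all steps, and must then be combined with a comparison between violations and losses. We keep the telescoping sum and the comparison, and dispense with the invariant.

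The comparison, namely that a violation forces a miscoverage, comes from \cite{wu}. Huriot, Tabbara and Sibai \cite{huriot} use a similar implication, with a one-sided score, for safety filters. Bounding a count by inspecting the last occurrence is a standard device, familiar from the analysis of bandit algorithms \cite[Chapter 1]{slivkins}. Our contribution is to apply it to the violations, where it makes the stability analysis unnecessary.

\medskip
\textbf{Notations:} We write $\mathbb{I}(\cdot)$ for the indicator of a condition and $[a]_+=\max\{a,0\}$. Sums over time start at $k=1$, and an empty sum is zero.

\section{Preliminaries}
\label{sec:pre}

This section recalls the control problem of \cite{wu} and the ACI update. All statements in the paper are deterministic and concern a single run.

\subsection{Problem Formulation}

\textbf{System Dynamics.} The state $\bm{x}_k\in\mathcal{X}$ and input $\bm{u}_k\in\mathcal{U}$ obey $\bm{x}_{k+1}=\bm{f}_k(\bm{x}_k,\bm{u}_k)$ for $k\ge0$, where the maps $\bm{f}_k$ are unknown.

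\textbf{Constraint and Cost Formulation.} We are given a constraint function $h:\mathcal{X}\to\mathbb{R}$ and a severity function $\rho:\mathcal{X}\to[0,\infty)$. Step $k\ge1$ is a \emph{violation} if $h(\bm{x}_k)<0$. The violation indicator and the cost are
\[
v_k=\mathbb{I}\big(h(\bm{x}_k)<0\big),\qquad c_k=v_k\,\rho(\bm{x}_k).
\]

\textbf{Control Objectives.} The quantities to be bounded are
\[
V_T=\frac1T\sum_{k\le T}v_k,\qquad J_T=\frac1T\sum_{k\le T}c_k,\qquad
V=\limsup_{T\to\infty}V_T,\qquad J=\limsup_{T\to\infty}J_T .
\]

\subsection{Adaptive Conformal Inference}

ACI \cite{gibbs} and its extensions \cite{feldman,cdt} fix a budget $\alpha\in(0,1)$ and a learning rate $\gamma>0$. After observing a loss $L_k$, they update a real parameter by
\begin{equation}
\label{eq:update}
\delta_{k+1}=\delta_k+\gamma(\alpha-L_k),\qquad k\ge1.
\end{equation}
In standard ACI, $L_k$ is the indicator of a miscoverage. Algorithm 1 of \cite{wu} starts from $\delta_1=\alpha$; we allow any $\delta_1\in\mathbb{R}$.

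\section{Adaptive Conformal Cost Control}
\label{sec:method}

This section describes the loss and the controller of \cite{wu}.

\subsection{Cost-Aware ACI}

A surrogate $\widehat h(\bm{x},\bm{u})$, which may be retrained online in any way, predicts the value of $h$ at the next state. Let $\widehat h_k=\widehat h(\bm{x}_{k-1},\bm{u}_{k-1})$ be the prediction made when $\bm{u}_{k-1}$ is chosen. The nonconformity score is $s_k=|\widehat h_k-h(\bm{x}_k)|$. For constants $M,\epsilon>0$, the margin is
\begin{equation}
\label{eq:margin}
\hat Q_k=
\begin{cases}
M, & \delta_k<0,\\
\text{the empirical $(1-\delta_k)$-quantile of the past scores}, & 0\le\delta_k\le1,\\
-\epsilon, & \delta_k>1.
\end{cases}
\end{equation}
For $k=1$ the quantile is taken over $\{-\epsilon,M\}$. The results of Section~\ref{sec:analysis} do not depend on the middle case, so they also cover sliding-window calibration. Given $\beta\ge0$, the miscoverage indicator and the boosted loss used in \eqref{eq:update} are
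\begin{equation}
\label{eq:loss}
e_k=\mathbb{I}(s_k>\hat Q_k),\qquad L_k=e_k(1+\beta c_k).
\end{equation}

\subsection{Run-Time Assurance Control Synthesis}

For $k=1,2,\dots$, the controller computes $\hat Q_k$ and selects $\bm{u}_{k-1}$ by minimizing a model-predictive task objective subject to the robust constraint
\begin{equation}
\label{eq:robust}
\widehat h_k\ge\hat Q_k .
\end{equation}
It then observes $\bm{x}_k$, evaluates \eqref{eq:loss} and applies \eqref{eq:update}. The task objective plays no part in the guarantees.

\section{Theoretical Analysis}
\label{sec:analysis}

This section states the dual guarantee (Theorem~\ref{thm:main}), a version under weaker hypotheses (Corollary~\ref{cor:weak}), and a companion statement about the boosted loss (Proposition~\ref{prop:loss}). The proofs are collected in Appendix~\ref{app:proof}. We use Assumptions 2--4 of \cite{wu}.

\begin{assumption}[Bounded Scores]
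\label{ass:score}
$s_k\le M$ for every $k\ge1$.
\end{assumption}

\begin{assumption}[Bounded Costs]
\label{ass:cost}
$\rho(\bm{x})\le1$ for every $\bm{x}\in\mathcal{X}$.
\end{assumption}

\begin{assumption}[Feasibility]
\label{ass:feas}
The synthesis problem is feasible at every step, so that \eqref{eq:robust} holds for every $k\ge1$.
\end{assumption}

Feasibility is not repeated in the statements of \cite[Theorems 1 and 2]{wu}, but the algorithm is undefined without it and their proofs use it.

\begin{theorem}[Joint Bound on Violation Frequency and Cost]
\label{thm:main}
Let $C=[\delta_1/\gamma+1+\beta-\alpha]_+$. Under Assumptions~\ref{ass:score}--\ref{ass:feas}, for every $T\ge1$,
\begin{equation}
\label{eq:joint}
V_T+\beta J_T\le\alpha+\frac{C}{T}.
\end{equation}
Consequently, $V\le\alpha$ and $J\le\alpha/(1+\beta)$. In particular, $J\le\alpha/\beta$ when $\beta>0$.
\end{theorem}

Theorem~\ref{thm:main} contains \eqref{eq:dual}, as well as the rates $V_T\le\alpha+O(1/T)$ and $J_T\le\alpha/\beta+O(1/T)$. For the initializations allowed in \cite{wu}, $C$ is exactly the constant obtained by inserting their Lemma 1 into their Corollary 1, so the shorter proof loses nothing. The bound $\alpha/(1+\beta)$ is not stated in \cite{wu}, although it can also be extracted from that corollary.

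The proof invokes the assumptions only at violations. They can therefore be relaxed without further work.

\begin{corollary}[Guarantees Under Weaker Hypotheses]
\label{cor:weak}
Replace Assumptions~\ref{ass:score}--\ref{ass:feas} by the condition that every violation $k$ satisfies $\widehat h_k\ge\hat Q_k$ and $\widehat h_k-h(\bm{x}_k)\le M$. Then, for every $T\ge1$,
\begin{equation}
\label{eq:freq}
V_T\le\alpha+\frac{[\delta_1/\gamma+1-\alpha]_+}{T}.
\end{equation}
If Assumption~\ref{ass:cost} also holds, so do all the conclusions of Theorem~\ref{thm:main}.
\end{corollary}

Thus the surrogate may underestimate $h$ by any amount. The controller may also abandon \eqref{eq:robust} for a recovery input, provided that this input avoids a violation. The finite-time term in \eqref{eq:freq} is the one known for standard ACI (compare \cite[Section 4.6]{liu}), however large $\beta$ is. For the values $\delta_1=\alpha=0.1$, $\gamma=0.01$ and $\beta=100$ used in the experiments of \cite{wu}, it is $10.9/T$, whereas $C/T=110.9/T$.

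Finally, we record that the remaining finite-time statements of \cite{wu}, which involve $e_k$ and $\delta_{T+1}$, follow from the same device. Theorem~\ref{thm:main} does not depend on them.

\begin{proposition}[Average Boosted Loss]
\label{prop:loss}
Let $\hat\alpha_T=\frac1T\sum_{k\le T}e_k$ and $C'=[(1-\delta_1)/\gamma+\alpha]_+$. Under Assumptions~\ref{ass:score}--\ref{ass:feas}, for every $T\ge1$ we have $V_T\le\hat\alpha_T$ and
\[
\hat\alpha_T+\beta J_T=\frac1T\sum_{k\le T}L_k
=\alpha+\frac{\delta_1-\delta_{T+1}}{\gamma T}
\in\Big[\alpha-\frac{C'}{T},\ \alpha+\frac{C}{T}\Big].
\]
\end{proposition}

Rearranging this display gives Corollary 1 of \cite{wu} in its stated form, together with their Lemmas 1 and 2.

\section{Examples}
\label{sec:examples}

We test the results on a system that can be solved exactly. Take $\mathcal{X}=[-1,1]$, $\mathcal{U}=[0,1]$, $x_{k+1}=u_k-1$, $h(x)=x$ and $M=1$. Fix the surrogate $\widehat h(x,u)=u$, and let the task be to minimize the current input. Every score equals $1$ and every margin is at most $1$, so Assumptions~\ref{ass:score} and~\ref{ass:feas} hold. The controller selects $u_{k-1}=[\hat Q_k]_+$, and hence
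\[
v_k=\mathbb{I}(\hat Q_k<1)=e_k .
\]

\noindent\textbf{Optimality of the Long-Run Bounds:} Let $\rho\equiv r\in(0,1]$. Then $L_k=(1+\beta r)v_k$, and Proposition~\ref{prop:loss} gives
\[
V=\frac{\alpha}{1+\beta r},\qquad J=\frac{\alpha r}{1+\beta r}.
\]
The choice $r=1$ attains $J=\alpha/(1+\beta)$, and $V$ tends to $\alpha$ as $r\to0$. Neither long-run bound in Theorem~\ref{thm:main} can be lowered.

\medskip
\noindent\textbf{Assurance Without Stability:} Now let $\beta>0$, append the step counter to the state, and let the severity at step $k$ be $k$. There are infinitely many violations. Otherwise $L_k$ would eventually vanish, so $\delta_k$ would eventually stay above $1$, and $\hat Q_k=-\epsilon$ would force further violations. At each violation, $L_k=1+\beta k$. Hence $(\delta_k)$ has unbounded increments and is unbounded. Moreover $L_k/k\not\to0$, so the average loss has no finite limit. The conclusions of both Lemmas 1 and 2 of \cite{wu} therefore fail once their cost bound is dropped, yet Corollary~\ref{cor:weak} still gives $V\le\alpha$.

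\section{Conclusion and Limitations}
\label{sec:conclusion}

The dual guarantee of Cost-Aware ACI follows from the sign of the adaptive parameter at one step, the last violation. The earlier proofs were already elementary; what this one saves is the whole stability and convergence analysis, along with the hypotheses needed only for that analysis. As in \cite{wu}, the guarantee presupposes that the controller can avoid a violation whenever the parameter is negative. It says nothing about task performance or about how often the most conservative margin is used.

\section*{Appendix}
\appendix

\section{Proof}
\label{app:proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
At any violation $k$, constraint \eqref{eq:robust} and Assumption~\ref{ass:score} give
\begin{equation}
\label{eq:chain}
\hat Q_k\le\widehat h_k<\widehat h_k-h(\bm{x}_k)\le s_k\le M .
\end{equation}
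Hence $e_k=1$, and $\delta_k\ge0$ by \eqref{eq:margin}. In particular, $v_k+\beta c_k=v_kL_k\le L_k$ at every step.

Let $t$ be the last violation in $\{1,\dots,T\}$; if there is none, the left side of \eqref{eq:joint} is zero. Using $c_t\le1$, summing \eqref{eq:update} over $k<t$, and using $\delta_t\ge0$, we obtain
\begin{equation}
\label{eq:count}
T(V_T+\beta J_T)\le\sum_{k<t}L_k+1+\beta
=\alpha(t-1)+\frac{\delta_1-\delta_t}{\gamma}+1+\beta
\le\alpha T+C .
\end{equation}
This is \eqref{eq:joint}. Since $0\le J_T\le V_T$, both $V_T$ and $(1+\beta)J_T$ are at most $\alpha+C/T$. Let $T\to\infty$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:weak}}

\begin{proof}
At a violation $k$, the hypothesis gives $\hat Q_k<\widehat h_k-h(\bm{x}_k)\le\min\{s_k,M\}$. So again $e_k=1$ and $\delta_k\ge0$, and $v_k\le L_k$ at every step. If there is no violation up to $T$, then $V_T=0$. Otherwise the last one, $t$, gives
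\[
TV_T\le\sum_{k<t}L_k+1=\alpha(t-1)+\frac{\delta_1-\delta_t}{\gamma}+1
\le\alpha T+\frac{\delta_1}{\gamma}+1-\alpha .
\]
This proves \eqref{eq:freq}. Under Assumption~\ref{ass:cost}, \eqref{eq:count} and its consequences hold unchanged.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:loss}}

\begin{proof}
By \eqref{eq:chain}, $v_k\le e_k$. Thus $V_T\le\hat\alpha_T$ and $L_k=e_k+\beta c_k$, which gives the first equality. Summing \eqref{eq:update} gives
\[
S_n:=\sum_{k\le n}(L_k-\alpha)=\frac{\delta_1-\delta_{n+1}}{\gamma}\qquad(n\ge0),
\]
and hence the second equality. It remains to show that $-C'\le S_T\le C$.

\textbf{Upper bound:} Let $t\le T$ be the last step with $e_t=1$; if there is none, $S_T<0$. Then $\hat Q_t<s_t\le M$, so $\delta_t\ge0$. The terms of $S_T$ after $t$ are negative, so $S_T\le S_{t-1}+1+\beta-\alpha\le C$.

\textbf{Lower bound:} Let $t\le T$ be the last step with $e_t=0$; if there is none, $S_T>0$. Then $\hat Q_t\ge s_t\ge0$, so $\delta_t\le1$. The terms of $S_T$ after $t$ are positive, so $S_T\ge S_{t-1}-\alpha\ge-C'$.
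\end{proof}

\end{document}
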